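\documentclass[letterpaper, 12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Gromov hyperbolicity and the Efron--Stein inequality for identically distributed pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a complete separable geodesic space is Gromov hyperbolic if and only if Lipschitz functions of independent identically distributed pairs in it satisfy a dimension-free Efron--Stein inequality. For \(n\) pairs in a countable connected graph with hyperbolicity constant \(\delta\), the best constant has order \(\min(n,1+\delta)\). The reason is that in a hyperbolic space every identically distributed pair splits into three exchangeable steps of controlled length. We also find the order of the best constant for monotone functions on a partially ordered set. On the real line, the best constant for monotone functions that works for all \(n\) is exactly \(2\).
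\end{abstract}

\section{Introduction}

The Efron--Stein inequality \cite{ES,Steele} controls the effect of resampling all inputs of a function by the effects of resampling them one at a time. Baslingker and Vir\'ag \cite{BV} studied what happens when the new value \(Y_i\) of an input depends on the old value \(X_i\). The inequality survives if each pair is \emph{exchangeable}, that is, \((X_i,Y_i)\stackrel d=(Y_i,X_i)\). If each pair is only \emph{identically distributed}, meaning \(X_i\stackrel d=Y_i\), it can fail by the largest possible factor \(n\). Their example is a small rotation of a circle. For variables with at most \(k\) values they proved the inequality with a factor \(k/2\).

In this note we determine which state spaces are responsible for the failure. Some condition must tie the function to the state space, since a long cycle can be drawn on any large set. We treat the two standard conditions: Lipschitz functions on a geodesic space, and monotone functions on a partially ordered set.

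For Lipschitz functions on a complete separable geodesic space, a dimension-free inequality holds exactly when the space is Gromov hyperbolic (Theorem~\ref{t:main} and Corollary~\ref{c:char}). Here the effect of changing one input is measured by its displacement and a Lipschitz constant. For graphs there is no intermediate behavior: the best constant is either bounded or of order \(n\). The proof rests on a structure theorem. In a hyperbolic space, every identically distributed pair is a chain of three exchangeable pairs whose displacements are controlled in \(L^p\) for all \(p>1\) (Theorem~\ref{t:chain}). Two steps do not suffice, even on the line.

For monotone functions we keep the inequality in its original form. The best constant has order \(\min(n,1+\kappa)\), where \(\kappa\) is the largest common size of two mutually incomparable subsets (Theorem~\ref{t:mono}). An unordered set of \(k\) points gives the linear growth found in \cite{BV}. The real line gives the sharp constant \(2\).

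As an illustration of the structure theorem, we extend McDiarmid's inequality to identically distributed pairs with bounded displacement in a hyperbolic space. On the line we do the same for Talagrand's convex concentration inequality.

R\"ollin \cite{Rollin} observed that equality in law can replace exchangeability in Stein's method on the line. Identically distributed pairs are decomposed into cycles in \cite{HHM,BV}. Without control of displacements, every automorphism of a Lebesgue space is a product of three involutions \cite{Ryzhikov}, and permutations of a line with bounded displacement can be factored by the method of Strang \cite{Strang}. Our construction uses the fact that transpositions along a tree multiply to a cycle \cite{Denes}. The two geometric arguments adapt standard ones from Gromov's theory \cite{Gromov}, namely the logarithmic bound on detours and the proof that a linear isoperimetric inequality forces thin triangles \cite[III.H.1.6, III.H.2.9]{BH}. Hyperbolic spaces appear as \emph{targets} of a related inequality for reversible chains in \cite{NPSS}; here they are the domain. To our knowledge, the structure theorem and the two classifications are new.

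Throughout, \((X_1,Y_1),\ldots,(X_n,Y_n)\) are independent pairs, whose laws may depend on \(i\). We write \(X=(X_1,\ldots,X_n)\), \(Y=(Y_1,\ldots,Y_n)\) and, for a real measurable function \(f\),
\[
Z_i=f(X_1,\ldots,X_i,Y_{i+1},\ldots,Y_n),\qquad i=0,\ldots,n.
\]
The letters \(c,C\) denote positive universal constants that may change from line to line. Our starting point is the following.

\begin{theorem}[\cite{BV}]\label{t:BV}
If all the pairs are exchangeable, then
\[
E(Z_n-Z_0)^2\le\sum_{i=1}^nE(Z_i-Z_{i-1})^2.
\]
\end{theorem}

By Borel isomorphism, the pairs here may take values in any complete separable metric space.

Let \((M,d)\) be a complete separable geodesic space. The \emph{thickness} of a geodesic triangle is the largest distance from a point on one side to the union of the other two sides. Let \(\delta\) be the supremum of the thickness over all geodesic triangles. The space is \emph{hyperbolic} if \(\delta<\infty\). Graphs are viewed as geodesic spaces with edges of length one. The line and all trees have \(\delta=0\), the hyperbolic plane has \(\delta<\infty\), a cycle of length \(k\) has \(\delta\) of order \(k\), and \(\mathbb Z^2\) has \(\delta=\infty\). For pairs in \(M\) we put \(d_i=d(X_i,Y_i)\).

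\begin{theorem}\label{t:main}
Let \(M\) be hyperbolic and let each \((X_i,Y_i)\) be an identically distributed pair in \(M\). Suppose that
\[
|f(x)-f(x')|\le L_i(x)\,d(x_i,x_i')
\]
whenever \(x,x'\in M^n\) differ only in coordinate \(i\), where \(L_i:M^n\to[0,\infty)\) is measurable and does not depend on that coordinate. Then
\[
E(Z_n-Z_0)^2\le C\sum_{i=1}^nE\big[L_i(X)^2\big]\,E\big[d_i^2+\delta d_i\big].
\]
\end{theorem}

We deduce this from a statement about a single pair, which is proved in the next section.

\begin{theorem}\label{t:chain}
Let \(M\) be hyperbolic and let \((U,V)\) be an identically distributed pair in \(M\). There are random points \(W^0,W^1,W^2,W^3\) in \(M\) such that \((W^0,W^3)\stackrel d=(U,V)\), each pair \((W^{j-1},W^j)\) is exchangeable, and for all \(p>1\) and \(j=1,2,3\),
\begin{equation}\label{e:chain}
E\,d(W^{j-1},W^j)^p\le\Big(\frac{Cp}{p-1}\Big)^p\Big(E\,d(U,V)^p+\Gamma(p+1)\zeta(p)\,\delta^{p-1}E\,d(U,V)\Big).
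\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Apply Theorem~\ref{t:chain} to each pair, independently over \(i\). This gives vectors \(W^0,\ldots,W^3\in M^n\) with \((W^0,W^3)\stackrel d=(X,Y)\), each having the law of \(X\). For fixed \(j\), the pairs \((W_i^{j-1},W_i^j)\) are independent and exchangeable, so Theorem~\ref{t:BV} applies to them. Its \(i\)th increment is at most \(d(W_i^{j-1},W_i^j)\) times a value of \(L_i\). That value is independent of the \(i\)th pair and has the law of \(L_i(X)\). Hence
\[
E\big(f(W^j)-f(W^{j-1})\big)^2\le\sum_{i=1}^nE\big[L_i(X)^2\big]\,E\,d(W_i^{j-1},W_i^j)^2.
\]
Now use \eqref{e:chain} with \(p=2\) and the triangle inequality in \(L^2\).
\end{proof}

Tail bounds transfer in the same way. Call \(f\) \emph{separately \(1\)-Lipschitz} if we may take all \(L_i=1\). The next result extends the inequalities of McDiarmid \cite{McD} and Talagrand \cite{Tal}, with the size of the perturbation in place of the range of the variables.

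\begin{corollary}\label{c:tails}
Let \(M\) be hyperbolic, let each \((X_i,Y_i)\) be an identically distributed pair in \(M\), and let \(r>0\).
\begin{enumerate}
\item[(i)] If \(d_i\le a_i\) almost surely and \(f\) is separately \(1\)-Lipschitz, then
\[
P(|Z_n-Z_0|\ge r)\le2\exp\Big(-\frac{cr^2}{\sum_i(a_i^2+\delta a_i)}\Big).
\]
\item[(ii)] If \(M=\mathbb R\), all \(d_i\le a\) almost surely, and \(f\) is convex and \(1\)-Lipschitz for the Euclidean norm, then \(P(|Z_n-Z_0|\ge r)\le C\exp(-cr^2/a^2)\).
\end{enumerate}
\end{corollary}

\begin{proof}
Take the vectors \(W^j\) from the last proof, fix \(j\), and put \(D_i=d(W_i^{j-1},W_i^j)\). For \(\sigma\in\{-1,1\}^n\), let \(F(\sigma)\) be the value of \(f\) at the point whose \(i\)th coordinate is \(W_i^j\) if \(\sigma_i=1\) and \(W_i^{j-1}\) otherwise. If \(\sigma\) is uniform and independent of everything else, exchangeability gives
\begin{equation}\label{e:cube}
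f(W^j)-f(W^{j-1})\stackrel d=F(\sigma)-F(-\sigma).
\end{equation}

(i) Condition on the \(W\)'s and reveal the signs in order. The right side of \eqref{e:cube} has mean zero, and its \(i\)th martingale increment is \(\sigma_i\) times a predictable quantity bounded by \(D_i\). So its moment generating function at \(3\lambda\) is at most \(\prod_iE\cosh(3\lambda D_i)\). By \eqref{e:chain},
\[
ED_i^{2k}\le C^{2k}\big(a_i^{2k}+(2k)!\,\delta^{2k-1}a_i\big),\qquad k\ge1.
\]
Summing the series for \(\cosh\) and applying H\"older's inequality to the three steps, we get
\[
Ee^{\lambda(Z_n-Z_0)}\le\exp\Big(C\lambda^2\sum_i(a_i^2+\delta a_i)\Big)
\]
when \(|\lambda|\delta\le c\). For the remaining \(\lambda\) the same bound follows from \(|Z_n-Z_0|\le\sum_ia_i\). Markov's inequality gives (i).

(ii) Here \(\delta=0\), and letting \(p\to\infty\) in \eqref{e:chain} gives \(D_i\le Ca\). Given the \(W\)'s, the function \(F\) is thus the restriction of a convex \(Ca\)-Lipschitz function on \(\mathbb R^n\). Talagrand's inequality \cite{Tal} says that \(F(\sigma)\) then differs from its median by \(r\) or more with probability at most \(4\exp(-cr^2/a^2)\). The same holds for \(F(-\sigma)\), with the same median. A union bound over the three steps gives (ii).
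\end{proof}

We now turn to the converse. Every thick triangle carries a version of the rotation example of \cite{BV}.

\begin{proposition}\label{p:fat}
Suppose that \(M\) contains a geodesic triangle of thickness \(D\), and let \(0<\epsilon\le D/(20n)\). Let \(S\subset M\) meet every closed ball of radius \(\epsilon\). Then there are independent identically distributed pairs \((X_i,Y_i)\) in \(S\) with \(d_i\le3\epsilon\), and a separately \(1\)-Lipschitz \(f\), such that
\[
E|Z_n-Z_0|\ge n\epsilon/75.
\]
\end{proposition}

This matches the triangle inequality \(|Z_n-Z_0|\le3n\epsilon\) up to a constant factor.

\begin{proof}
Name the vertices \(p,q,r\) so that some \(v\in[p,q]\) has distance \(D\) from \([p,r]\cup[q,r]\). Let \(B\) be the open ball of radius \(D\) about \(v\). We first find a loop of length at most \(24D\) that consists of a segment \([y,z]\subset[p,q]\) containing \(v\), and a path from \(z\) to \(y\) that avoids \(B\).

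If \(d(p,v)\le2D\), let \(y=y'=p\). Otherwise let \(y\in[p,v]\) have distance \(2D\) from \(v\), and choose \(y'\in[p,r]\cup[q,r]\) with \(d(y,y')\le D\). In both cases a geodesic from \(y\) to \(y'\) avoids \(B\), and \(d(y',v)\le3D\). Define \(z,z'\) likewise, with \(q\) in place of \(p\). If \(y',z'\) both lie on \([p,r]\) or both lie on \([q,r]\), join them along that side. The loop \(y,z,z',y'\) then has length at most \(12D\).

Otherwise, walk from \(y'\) along its side for distance \(5D\), towards \(r\) if \(y'\in[p,r]\) and towards \(q\) if \(y'\in[q,r]\). Stop early if that vertex is reached, and call the endpoint \(u\). If we stopped early, put \(w=u\). If not, then \(d(u,v)\ge2D\), and we choose \(w\) on one of the other two sides with \(d(u,w)\le D\). In both cases a geodesic from \(u\) to \(w\) avoids \(B\), and \(d(w,v)\le9D\).

If \(w\) lies on the side containing \(z'\), the loop \(y,z,z',w,u,y'\) has length at most \((4+1+12+1+5+1)D\). If not, then \(w\in[p,q]\), and we claim that \(w\in[v,q]\). This is clear if we stopped early. Otherwise,
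\begin{align*}
d(p,w)&\ge d(p,y')+4D\ge d(p,v)+D&&\text{if }y'\in[p,r],\\
d(q,w)&\le d(q,y')-4D\le d(q,v)-D&&\text{if }y'\in[q,r].
\end{align*}
So we may replace \(z\) by \(w\) and use the loop \(y,w,u,y'\), of length at most \(18D\).

Next define a \(\sqrt2\)-Lipschitz map \(\Phi:M\to\mathbb C\) by
\[
\Phi(x)=\big(d(x,y)-d(v,y)\big)+\mathrm i\,\big(d(x,v)-D/2\big).
\]
On \([y,z]\) it traces \(s+\mathrm i(|s|-D/2)\) as \(s\) increases through an interval containing \([-D,D]\). On the rest of the loop its imaginary part is at least \(D/2\). So the image of the loop winds once around \(0\) and stays at distance at least \(D/\sqrt8\) from it.

Cut the loop into \(N=\lceil24D/\epsilon\rceil\le25D/\epsilon\) arcs of length at most \(\epsilon\), and move the cut points by at most \(\epsilon\) to points \(x_j\in S\), \(j\in\mathbb Z_N\). Since \(\epsilon\le D/20\), we have \(|\Phi(x_j)|\ge D/4\). The image of the \(j\)th arc and the segment from \(\Phi(x_j)\) to \(\Phi(x_{j+1})\) lie in a common disc of radius \(\sqrt8\,\epsilon\) that misses \(0\). Hence the polygon through the points \(\Phi(x_j)\) also winds once around \(0\).

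The map \(\psi=\Phi/\max(|\Phi|,D/4)\) takes values in the unit disc and is \(6/D\)-Lipschitz. By the last paragraph, \(|\psi(x_j)|=1\) and
\[
\psi(x_{j+1})=e^{\mathrm i\alpha_j}\psi(x_j),\qquad|\alpha_j|\le9\pi\epsilon/D\le\pi/n,\qquad\sum_j\alpha_j=2\pi.
\]
Let \(J_1,\ldots,J_n\) be independent and uniform on \(\mathbb Z_N\), and let \((X_i,Y_i)=(x_{J_i},x_{J_i+1})\). The complex function \(F(\xi)=\frac D6\prod_i\psi(\xi_i)\) on \(M^n\) is separately \(1\)-Lipschitz. The sum \(\alpha=\sum_i\alpha_{J_i}\) satisfies \(|\alpha|\le\pi\), so
\[
E|F(X)-F(Y)|=\frac D6E|e^{\mathrm i\alpha}-1|\ge\frac D6\cdot\frac2\pi\,E\alpha=\frac{2Dn}{3N}\ge\frac{2n\epsilon}{75}.
\]
Take \(f\) to be the real or the imaginary part of \(F\).
\end{proof}

Together these results characterize hyperbolicity.

\begin{corollary}\label{c:char}
For a complete separable geodesic space \(M\), the following are equivalent.
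\begin{enumerate}
\item[(a)] \(M\) is hyperbolic.
\item[(b)] For some finite \(K\), every identically distributed pair \((U,V)\) in \(M\) has the law of the ends of a chain of three exchangeable pairs, each with mean square displacement at most \(KE[d(U,V)^2+d(U,V)]\).
\item[(c)] For some finite \(K,K'\ge0\), all \(n\), all independent identically distributed pairs in \(M\) and all separately \(1\)-Lipschitz \(f\) satisfy
\[
E(Z_n-Z_0)^2\le\sum_{i=1}^nE\big[Kd_i^2+K'd_i\big].
\]
\end{enumerate}
Moreover, (c) forces \(K'\ge c\delta\).

Let \(M\) be a countable connected graph with at least two vertices. Let \(K_n\) be the least constant such that \(E(Z_n-Z_0)^2\le K_n\sum_iEd_i^2\) for all independent identically distributed pairs of vertices and all separately \(1\)-Lipschitz \(f\). Then
\[
c\min(n,1+\delta)\le K_n\le C\min(n,1+\delta).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{t:chain} shows that (a) implies (b), and the proof of Theorem~\ref{t:main} shows that (b) implies (c). Assume (c) and take a triangle of thickness \(D>0\). Proposition~\ref{p:fat} with \(S=M\) and \(\epsilon=D/(20n)\) gives \(cD^2\le KD^2/n+K'D\). Letting \(n\to\infty\), we get \(K'\ge cD\). Hence \(K'\ge c\delta\), and (a) holds.

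For graphs, Cauchy--Schwarz gives \(K_n\le n\). Theorem~\ref{t:main} gives \(K_n\le C(1+\delta)\), because \(d_i\le d_i^2\). In the other direction, \(K_n\) is nondecreasing in \(n\) and \(K_1=1\). Proposition~\ref{p:fat}, with \(S\) the vertex set and \(\epsilon=1\), gives \(K_n\ge cn\) whenever \(20n<\delta\). These three facts give the lower bound.
\end{proof}

In particular, a finitely generated group is hyperbolic if and only if its Cayley graph has \(K_n=o(n)\).

\section*{Three exchangeable steps}

To prove Theorem~\ref{t:chain}, we write the rotation of a closed walk as a product of three involutions that swap nearby points. The involutions come from cutting the walk recursively. In a tree, a path passes through the midpoint between its ends, so a cut there halves the distance between the ends. In a hyperbolic space there is an error. It is essential that this error can be charged to the \emph{shorter} of the two pieces.

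Suppose for now that all triangles have thickness at most \(\delta\), where \(0<\delta<\infty\), and put
\[
\omega(u)=9\delta\log(1+u/\delta).
\]

\begin{lemma}\label{l:cut}
For every \(1\)-Lipschitz path \(\gamma:[0,\ell]\to M\) there is \(s\in[0,\ell]\) such that the distance from \(\gamma(s)\) to each end of the path is at most
\[
\tfrac12d(\gamma(0),\gamma(\ell))+\omega\big(s\wedge(\ell-s)\big).
\]
\end{lemma}

\begin{proof}
If \(\ell\le4\delta\), take \(s=\ell/2\) and note that \(s\le\omega(s)\). Otherwise, let \(v\) be the midpoint of a geodesic between the ends. Say that \([a,b]\subset[0,\ell]\) is \emph{\(k\)-close} if \(v\) is within \(k\delta\) of some geodesic from \(\gamma(a)\) to \(\gamma(b)\). Thus \([0,\ell]\) is \(0\)-close. Since triangles are thin, wherever we split a \(k\)-close interval, one of the two parts is \((k+1)\)-close.

Split at \(\ell/2\). By symmetry we may assume that \([0,\ell/2]\) is \(1\)-close. Then split at \(2\delta,4\delta,8\delta,\ldots\) in turn, continuing with the right part until the left part is the close one or no split point is left. This gives \(k\ge1\) such that \(I_k\) is \((k+1)\)-close, where
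\[
I_1=[0,2\delta],\qquad I_k=\big[2^{k-1}\delta,\ (2^k\delta)\wedge(\ell/2)\big]\quad\text{for }k\ge2.
\]
After \(k\) bisections of \(I_k\), we have a \((2k+1)\)-close interval of length at most \(\delta\). Its right endpoint \(s\) satisfies \(2^{k-1}\delta\le s\le\ell/2\), and
\[
d(v,\gamma(s))\le(2k+2)\delta\le6\delta\log_2(1+s/\delta)\le\omega(s).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:inv}
Let \(x_1,\ldots,x_N\in M\), not necessarily distinct, and let \(\ell_j=d(x_j,x_{j+1})\), with indices mod \(N\). There are permutations \(\tau_1,\tau_2,\tau_3\) of the indices, each equal to its own inverse, such that \(\tau_3\tau_2\tau_1(j)=j+1\) for all \(j\), and for all \(p>1\) and \(k=1,2,3\),
\[
\sum_jd(x_j,x_{\tau_k(j)})^p\le\Big(\frac{Cp}{p-1}\Big)^p\Big(\sum_j\ell_j^p+\Gamma(p+1)\zeta(p)\,\delta^{p-1}\sum_j\ell_j\Big).
\]
\end{lemma}

\begin{proof}
Put \(t_j=\ell_1+\cdots+\ell_{j-1}\), and let \(\gamma:[0,t_N]\to M\) be a \(1\)-Lipschitz path with \(\gamma(t_j)=x_j\).

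\emph{The recursion.} We build a family of intervals of integers, starting from \([1,N]\). For \(I=[a,b]\), put \(r_I=d(x_a,x_b)\). If \(I\) has one or two elements, it has no children and we set \(\eta_I=0\). Otherwise, apply Lemma~\ref{l:cut} to \(\gamma\) on \([t_a,t_b]\) to get a time \(s_I\), and put \(u_I=(s_I-t_a)\wedge(t_b-s_I)\). Choose an index \(m\) with
\[
a<m<b,\qquad t_{m-1}\le s_I\le t_{m+1}.
\]
The children of \(I\) are those of \(I'=[a+1,m-1]\) and \(I''=[m+1,b-1]\) that are nonempty. Set
\[
e_I=\max(\ell_a,\ell_{m-1},\ell_m,\ell_{b-1}),\qquad\eta_I=\omega(u_I)+3e_I.
\]
By the triangle inequality,
\begin{equation}\label{e:half}
d(x_a,x_m),\quad d(x_{a+1},x_m),\quad d(x_{m+1},x_b),\quad r_J\ \le\ \tfrac12r_I+\eta_I,
\end{equation}
where \(J\) is any child of \(I\).

\emph{The involutions.} For each \(I=[a,b]\) in the family, we construct involutions \(\tau_1,\tau_2,\tau_3\) of \(I\) such that \(\tau_3\) fixes \(a\) and \(\tau_3\tau_2\tau_1\) is the cycle \(\pi_I:a\mapsto a+1\mapsto\cdots\mapsto b\mapsto a\). For one element, all three are the identity. For two elements, \(\tau_1=(a\ b)\) and the others are the identity. Otherwise, let \(\tau_k',\tau_k''\) be the involutions already built for \(I',I''\), and set
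\[
\tau_1=(a\ m)\,\tau_1'\tau_1'',\qquad\tau_2=(a\ b)\,\tau_2'\tau_2'',\qquad\tau_3=(m\ \ a{+}1)(b\ \ m{+}1)\,\tau_3'\tau_3''.
\]
If \(I'\) is empty, omit the \(\tau_k'\) and \((m\ \ a{+}1)\). If \(I''\) is empty, omit the \(\tau_k''\) and \((b\ \ m{+}1)\). Since \(\tau_3'\) fixes \(a+1\) and \(\tau_3''\) fixes \(m+1\), the factors of each \(\tau_k\) have disjoint supports. So the \(\tau_k\) are involutions, \(\tau_3\) fixes \(a\), and
\[
\tau_3\tau_2\tau_1=(m\ \ a{+}1)(b\ \ m{+}1)\,(a\ b)(a\ m)\,\pi_{I'}\pi_{I''}.
\]
Here \((a\ b)(a\ m)\) is the cycle \(a\mapsto m\mapsto b\mapsto a\). The two transpositions on the left insert \(I'\) between \(a\) and \(m\), and \(I''\) between \(m\) and \(b\). The product is therefore \(\pi_I\). We use the involutions obtained for \([1,N]\).

\emph{The cost.} Let \(R=(\sum_Ir_I^p)^{1/p}\) and \(H=(\sum_I\eta_I^p)^{1/p}\), with sums over the whole family. Each \(I\) contributes at most two transpositions to \(\tau_k\). By \eqref{e:half}, these swap points at distance at most \(r_I+\eta_I\). Hence
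\begin{equation}\label{e:cost}
\sum_jd(x_j,x_{\tau_k(j)})^p\le4(R+H)^p.
\end{equation}
Every interval has at most two children, and \(r_{[1,N]}=\ell_N\). So \eqref{e:half} and Minkowski's inequality give \(R\le\ell_N+2^{1/p}(R/2+H)\). Since \(1-2^{1/p-1}\ge(p-1)/(2p)\), we get
\begin{equation}\label{e:R}
R\le\frac{2p}{p-1}(\ell_N+2H).
\end{equation}

It remains to bound \(H\), for which only intervals with at least three elements matter. Each index plays the role of \(a\), \(m\) or \(b\) for at most one interval, so
\begin{equation}\label{e:e}
\sum_Ie_I^p\le2\sum_j\ell_j^p.
\end{equation}
Next, fix \(u>0\) and consider distinct intervals \(I,J\) with \(u_I,u_J>u\). We may assume that \(J=[a,b]\) is a descendant of \(I\) or is disjoint from it. In both cases \(s_I\notin(t_a,t_b)\), so \(|s_I-s_J|>u\). Thus the times \(s_I\) with \(u_I>u\) are \(u\)-separated points of \((u,t_N)\), and there are at most \(t_N/u\) of them. Substituting \(u=\delta(e^w-1)\), we obtain
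\begin{align*}
\sum_I\omega(u_I)^p&\le\int_0^\infty\frac{t_N}u\,d\big(\omega(u)^p\big)=9^p\delta^{p-1}t_N\int_0^\infty\frac{pw^{p-1}}{e^w-1}\,dw\\
&=9^p\,\Gamma(p+1)\zeta(p)\,\delta^{p-1}t_N.
\end{align*}
Together with \eqref{e:cost}, \eqref{e:R} and \eqref{e:e}, this proves the lemma.
\end{proof}

Lemma~\ref{l:inv} also holds for \(\delta=0\). Indeed, it then applies with every positive \(\delta\), and one of the finitely many triples of involutions works along a sequence \(\delta\to0\).

\begin{proof}[Proof of Theorem~\ref{t:chain}]
Suppose first that \((U,V)=(x_J,x_{J+1})\), with \(J\) uniform on \(\mathbb Z_N\). With the involutions of Lemma~\ref{l:inv}, let
\[
W^0=x_J,\qquad W^1=x_{\tau_1(J)},\qquad W^2=x_{\tau_2\tau_1(J)},\qquad W^3=x_{J+1}.
\]
Each consecutive pair has the form \((x_{J'},x_{\tau_k(J')})\) with \(J'\) uniform. It is therefore exchangeable and satisfies \eqref{e:chain}.

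Next suppose that \(U\) takes countably many values. Its law \(\mu\) is stationary for the Markov chain \(\xi\) with transition probabilities \(P(V=y\mid U=x)\). So the atoms of \(\mu\) split into positive recurrent classes. Choose one state \(o\) in each class, and let \(T_o\) be its return time. The excursion formula for the stationary law gives
\[
P(U=x,V=y)=\sum_o\mu(o)\,E_o\#\{0\le j<T_o:\xi_j=x,\ \xi_{j+1}=y\}.
\]
Thus the law of \((U,V)\) is a countable mixture of laws of the first kind. Both exchangeability and \eqref{e:chain} are preserved under mixtures.

In general, choose Borel maps \(\phi_k:M\to M\) with countable range that move every point by at most \(1/k\). Take a chain for each pair \((\phi_k(U),\phi_k(V))\). Its four points all have the law of \(\phi_k(U)\), which converges weakly, so the chains are tight. In any subsequential weak limit, the ends have the law of \((U,V)\) and the steps are exchangeable. Finally, \eqref{e:chain} passes to the limit by lower semicontinuity and the bound \(d(\phi_k(U),\phi_k(V))\le d(U,V)+2/k\).
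\end{proof}

\begin{remark}
Two steps do not suffice, even for \(M=\mathbb R\). Let \(k\ge3\) be odd, let \(U\) be uniform on \(\{0,\ldots,k-1\}\), and let \(V=U+1\) mod \(k\). Then \(E(U-V)^2=k-1\). If \((U,W)\) and \((W,V)\) are exchangeable, the law of \(W-U\) mod \(k\) is invariant under \(z\mapsto-z\) and \(z\mapsto2-z\). It is therefore uniform, and \(E(W-U)^2\ge ck^2\).
\end{remark}

\begin{remark}
The target of \(f\) need not be the line. A metric space with distance \(\rho\) has Enflo type \(p\) with constant \(T\) if every map \(F\) from \(\{-1,1\}^n\) into it satisfies
\[
E\rho(F(\sigma),F(-\sigma))^p\le T^p\sum_iE\rho(F(\sigma),F(\sigma^i))^p,
\]
where \(\sigma\) is uniform and \(\sigma^i\) has the \(i\)th sign reversed. Examples include all Banach spaces of Rademacher type \(p\) \cite{IVV}. Let \(1<p\le2\), and let \(f\) be a separately \(1\)-Lipschitz map from \(M^n\) into such a space. For \(M\) and pairs as in Theorem~\ref{t:main}, the random signs used in \eqref{e:cube} and the bound \eqref{e:chain} give
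\[
E\rho(f(X),f(Y))^p\le C_pT^p\sum_iE\big[d_i^p+\delta^{p-1}d_i\big],
\]
with \(C_p\) depending only on \(p\).
\end{remark}

\section*{Monotone case}

For monotone functions, no Lipschitz constants are needed. Let \(\Omega\) be a measurable space with at least two points, and with a partial order for which the sets \(\{x:x\ge a\}\) are measurable. Call \(f:\Omega^n\to\mathbb R\) \emph{monotone} if it is nondecreasing in each variable. Call two subsets of \(\Omega\) \emph{mutually incomparable} if no element of one is comparable to an element of the other. Let \(\kappa\) be the supremum of the integers \(t\) for which there are two mutually incomparable subsets of size \(t\). A totally ordered set has \(\kappa=0\). An unordered set of \(k\) points, on which every function is monotone, has \(\kappa=\lfloor k/2\rfloor\).

The key estimate is a sector condition, in the sense of \cite{KLO}, restricted to monotone functions. For \(\kappa=0\) it is a consequence of the rearrangement inequality.

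\begin{lemma}\label{l:sector}
Let \(\kappa<\infty\), let \((U,V)\) be an identically distributed pair in \(\Omega\), and let \(g,h:\Omega\to\mathbb R\) be bounded, measurable and nondecreasing. Then
\[
2E\big[g(U)(h(U)-h(V))\big]\le(1+\kappa)\Big(E(g(U)-g(V))^2+E(h(U)-h(V))^2\Big).
\]
\end{lemma}

\begin{proof}
By rounding down to a fine grid, we may assume that \(g,h\) take finitely many values. The images of \(U\) and \(V\) under the map \((g,h)\) form an identically distributed pair on a finite set. Its law is a circulation, and hence a mixture of uniform laws on the edges of simple directed cycles. The inequality is linear in this law. So it suffices to treat one cycle \((g_j,h_j)\), \(j\in\mathbb Z_N\), of distinct points in the range of \((g,h)\).

Fix \(a,b\in\mathbb R\), and let \(u_j=\mathbf 1_{g_j>a}\) and \(v_j=\mathbf 1_{h_j>b}\). Write \(\nabla u_j=u_{j+1}-u_j\), and similarly for other sequences. We claim that
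\begin{equation}\label{e:runs}
\sum_ju_j(v_j-v_{j+1})\le\sum_{l=0}^\kappa\sum_j\Big((\nabla v_j)_+(\nabla u_{j+l})_++(\nabla v_j)_-(\nabla u_{j+l})_-\Big).
\end{equation}
The sets \(\{g\le a,\ h>b\}\) and \(\{g>a,\ h\le b\}\) are mutually incomparable, so one of them has at most \(\kappa\) elements. Both sides of \eqref{e:runs} are unchanged when \((u,v)\) is replaced by \((1-u,1-v)\). We may therefore assume that at most \(\kappa\) indices \(j\) have \((u_j,v_j)=(0,1)\).

The left side is a sum over the maximal runs of ones in \(v\), and it vanishes if \(v\) is constant. A run at positions \(j+1,\ldots,k\) contributes \(u_k-u_j\). This is positive only if \(u_j=0\) and \(u_k=1\). In that case, let \(j+l+1\) be the first position in the run at which \(u=1\). The \(l\) earlier positions in the run have \((u,v)=(0,1)\), so \(l\le\kappa\). Also \((\nabla v_j)_+(\nabla u_{j+l})_+=1\). Different runs have different \(j\), and \eqref{e:runs} follows.

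Integrating \eqref{e:runs} over \(a\) and \(b\) gives
\[
\sum_jg_j(h_j-h_{j+1})\le\sum_{l=0}^\kappa\sum_j|\nabla h_j|\,|\nabla g_{j+l}|\le\frac{1+\kappa}2\sum_j\big((\nabla g_j)^2+(\nabla h_j)^2\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{t:mono}
Let \(K_n(\Omega)\) be the least constant such that
\[
E(Z_n-Z_0)^2\le K_n(\Omega)\sum_{i=1}^nE(Z_i-Z_{i-1})^2
\]
for all independent identically distributed pairs in \(\Omega\) and all measurable monotone \(f\). Then
\[
c\min(n,1+\kappa)\le K_n(\Omega)\le\min(n,2+2\kappa).
\]
Moreover, \(\sup_nK_n(\mathbb R)=2\).
\end{theorem}

\begin{proof}
\emph{Upper bound.} The bound \(n\) is Cauchy--Schwarz. For the other bound we may assume that \(\kappa<\infty\). We may also assume that \(f\) is bounded, by Fatou's lemma, since truncation preserves monotonicity and shrinks increments. As \(Z_0\stackrel d=Z_n\),
\[
E(Z_n-Z_0)^2=2E\big[Z_n(Z_n-Z_0)\big]=\sum_{i=1}^n2E\big[Z_n(Z_i-Z_{i-1})\big].
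\]
Condition on all pairs except the \(i\)th. Then \(Z_n=g(X_i)\), \(Z_i=h(X_i)\) and \(Z_{i-1}=h(Y_i)\) for nondecreasing functions \(g,h\), and Lemma~\ref{l:sector} applies. Unconditionally, \(g(X_i)-g(Y_i)\) has the same law as \(Z_i-Z_{i-1}\). So the \(i\)th term is at most \((2+2\kappa)E(Z_i-Z_{i-1})^2\).

\emph{Lower bound.} The constants \(K_n(\Omega)\) are nondecreasing in \(n\), and \(K_1(\Omega)=1\). It thus suffices to prove that \(K_n(\Omega)\ge cn\) for \(2\le n\le\kappa\). Take mutually incomparable sets \(A,B\) of size \(n\). Label \(A\) by \(0,\ldots,n-1\) so that the labels increase with the order. Label \(B\) by \(n,\ldots,2n-1\) so that the labels decrease with the order. Identify \(A\cup B\) with \(\mathbb Z_{2n}\), let \(X_i\) be uniform on it, and let \(Y_i=X_i+1\). Put
\[
G(x)=\sum_i\min(x_i,2n-1-x_i),\qquad F(x)=\frac n\pi\sin\Big(\frac\pi n\sum_ix_i\Big).
\]
A cyclic step in one variable changes each of \(F\) and \(G\) by at most \(1\). A step up within \(A\) or within \(B\) increases \(G\) by exactly \(1\). So \(G\) and \(G+F\) are monotone on \((A\cup B)^n\). Each extends to a measurable monotone function on \(\Omega^n\): take its maximum over the points below \(x\), or its least value if there are none.

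Applying the inequality to both functions gives \(E(F(X)-F(Y))^2\le9nK_n(\Omega)\). But \(F(Y)=-F(X)\), so the left side equals \(2n^2/\pi^2\).

\emph{The line.} It remains to show that \(2\) cannot be improved. Take integers \(1\le m<n<k\). Let \(X_i\) be uniform on \(\{0,\ldots,k-1\}\), and let \(Y_i=X_i+1\) mod \(k\). Define a nondecreasing function \(\phi\) by \(\phi(s)=\min(s/m,1)\) on \([0,k]\) and \(\phi(s+k)=\phi(s)+1\). Let \(f(x)=\phi(\sum_ix_i)\) and \(S=\sum_iX_i\).

The increment \(Z_{i-1}-Z_i\) has the law of \(\phi(S+1)-\phi(S)-\mathbf 1_{X_i=k-1}\), a difference of two nonnegative terms. Since \(S\) mod \(k\) is uniform,
\[
\sum_iE(Z_i-Z_{i-1})^2\le\frac nk\Big(\frac1m+1\Big).
\]
On the other hand,
\[
Z_0-Z_n=\big(\phi(S+n)-\phi(S)\big)-\#\{i:X_i=k-1\}.
\]
Both terms have mean \(n/k\). They are uncorrelated, because the first depends only on \(S\) mod \(k\), which is independent of each single \(X_i\). The first term is at least \(1\) with probability at least \((n-m)/k\). Adding the two variances gives
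\[
E(Z_n-Z_0)^2\ge\frac{2n-m}k-\frac{n^2+n}{k^2}.
\]
The ratio of the two bounds tends to \(2\) if we let \(k\to\infty\), then \(n\to\infty\), and then \(m\to\infty\).
\end{proof}

\begin{remark}
Passage times in first and last passage percolation on a finite graph are monotone functions of the weights. So they satisfy the Efron--Stein inequality with constant \(2\) under any independent perturbations of the individual weights that preserve their laws.
\end{remark}

\end{document}
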